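\documentclass{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{A Short Proof of the Optimal Query Bound\\ for Reconstructing Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the reconstruction of a hidden weighted hypergraph from
additive queries. Bshouty and Mazzawi showed that a hypergraph of
constant rank $d$, with $n$ vertices, at most $m$ edges and arbitrary
real weights, is determined by
$$
O\left(\frac{m\log n}{\log m}\right)
$$
non-adaptive queries. We give a short, self-contained proof. The
queries are uniformly random sets of vertices, and the analysis is one
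union bound applied to a minimal counterexample.

For integer weights of absolute value at most $W$, the same proof gives
$$
O\left(\frac{m\log (2Wn^d/m)}{\log m}\right)
$$
queries. This contains their second theorem, where $W=poly(n^d/m)$.
\end{abstract}

\section{Introduction}
This paper is about the following search problem. A weighted
hypergraph $G=(V,E,w)$ is hidden from us. We know its $n$ vertices, and
we know that it has at most $m$ edges, each of size at most a
constant~$d$. For any $S\subseteq V$ we may ask the \emph{additive
query}
$$
Q_G(S)=\sum_{e\in E,\ e\subseteq S}w(e),
$$
and from the answers we must recover every edge and its weight.

An algorithm is \emph{non-adaptive} if its whole list of queries is
fixed beforehand, and \emph{adaptive} otherwise. We deal with the first
kind. The only cost is the number of queries; the time needed to decode
the answers is not counted.

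For an unweighted hypergraph every answer lies in $\{0,\ldots,m\}$, so
by counting even an adaptive algorithm needs
$$
\Omega\left(\frac{m\log (n^d/m)}{\log m}\right)
$$
queries. Rank one is the classical coin weighing problem, for which
this is the right order; see Grebinski and Kucherov \cite{GK}, who also
treated graphs of bounded degree. Choi and Kim \cite{CK} matched the
bound for all unweighted graphs.

For real weights the lower bound is $\Omega(m\log n/\log m)$, see
\cite{BM}. Choi and Kim \cite{CK} matched it for graphs under
restrictions on $m$ and on the weights. Bshouty and Mazzawi removed the
first restriction in \cite{BM1} and the second in \cite{BM2}. In
\cite{BM} they reached every constant rank. There they also stated the
optimal bound for integer weights of size $poly(n^d/m)$, deferring the
details of its proof. More recently, Erginbas et al.\ \cite{EKPR} gave
an efficient adaptive algorithm with $O(md\log n)$ queries. The argument
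of \cite{BM} is the only one we know that gives the optimal non-adaptive
bound for every constant rank.

Here we prove both theorems of \cite{BM} more simply. Two hypergraphs
are told apart by a query when the difference $f$ of their polynomials
is non-zero at the corresponding point of $\{0,1\}^n$. To save the
factor $\log m$ one would like a polynomial with $s$ monomials to vanish
at a random point with probability $s^{-\Omega(1)}$. This is false,
since every multiple of $x_1$ vanishes on half of the cube. What is
rare is that $f$ vanishes while a constant fraction of its derivatives
do not. So we ask for more: every sparse $f\ne0$ should be non-zero on
a $4^{-\deg f}$ fraction of the queries. A minimal counterexample is
then non-zero much less often than its derivatives are, and one tail
bound rules this out. Figure~\ref{compare} compares the two proofs.

\begin{figure}[t]
\begin{center}\small
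\begin{tabular}{l|p{4.9cm}|p{3.3cm}|}
 & Proof in \cite{BM} & This paper\\ \hline
Queries & Polarization over disjoint tuples, for each edge size
(Lemmas 2--4) & Uniform subsets of $V$\\ \hline
Real weights & Passage to $\Z_p$ (Lemma 5) & Minimality and a rank
count\\ \hline
Probability bounds & Lemma 6, the quoted Lemmas 7 and 8, and the
Chernoff bound & Lemmas \ref{sens} and \ref{tail}, proved in full\\ \hline
Union bounds & Sparse matrices, sparse slices and $d$ dense classes
(Lemmas 9, 10) & One\\ \hline
Integer weights & Details deferred & Same proof\\ \hline
\end{tabular}
\caption{The ingredients of the two proofs. The middle column uses the
numbering of the arXiv version of \cite{BM}.}\label{compare}
\end{center}
\end{figure}

Several ideas come from earlier work. That many non-vanishing slices
make a query unlikely to fail is the idea behind the dense case of
\cite{BM}. Lemma~\ref{sens} and its proof are the elementary bound on
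average sensitivity of Diakonikolas, Raghavendra, Servedio and Tan
\cite[Theorem 1.2]{DRST} and of Harsha, Klivans and Meka \cite{HKM},
written for a three-valued sign. Average sensitivity was applied to
anti-concentration by Meka, Nguyen and Vu \cite{MNV}. Sharp bounds are
now available \cite{Gr,OAI}, but we do not need them. Describing a
minimal linear dependence by a few of its equations is a standard
device for random matrices, going back to Koml\'os (see
\cite[Chapter 14]{Bo}). Our contribution is the tail bound of
Lemma~\ref{tail} and its use on a minimal counterexample.

Section~2 sets up the notation and proves the two lemmas. Section~3
states and proves the theorems.

\section{Preliminaries}
This section translates the problem into the language of polynomials
and supplies the estimates we need.

We write $[n]=\{1,\ldots,n\}$. Logarithms are in base $2$, and
$\sgn$ takes the values $-1,0,1$, with $\sgn 0=0$. Unless stated
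otherwise, $\Pr$ and $\Ex$ refer to a uniform $x\in\{0,1\}^n$.

\subsection{Hypergraphs and the Additive Model}
Let $\cG_{d,m}$ be the class of hypergraphs on $V=[n]$ with at most $m$
edges, where each edge is a non-empty set of at most $d$ vertices and
has a non-zero real weight. For an integer $W\ge1$, let $\cG^W_{d,m}$ be
the subclass whose weights are integers in $[-W,W]$. A list
$S_1,\ldots,S_k\subseteq V$ is a \emph{search set} for a class if
$G\mapsto(Q_G(S_1),\ldots,Q_G(S_k))$ is injective on that class.

Each possible edge is the set of entries of some $d$-tuple, so there are
at most $n^d$ of them. We therefore assume $2\le m\le n^d$.

\subsection{Algebraic View of the Model}\label{alg}
By a \emph{polynomial} we mean a real multilinear polynomial
$f=\sum_{e\subseteq[n]}a_e\prod_{i\in e}x_i$. Its \emph{support} is
$E(f)=\{e\mid a_e\ne0\}$, its \emph{size} is $|f|=|E(f)|$, and
$R(f)=\bigcup_{e\in E(f)}e$ indexes the variables that occur in it. If
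$\deg f\le d$ and $|R(f)|=r\ge1$, then $|f|\le r^d+1\le2r^d$. A non-zero
polynomial is non-zero somewhere on the cube, for instance at the
indicator vector of a minimal set in its support.

For any function $g$ on $\{0,1\}^n$ put
$$
\partial_jg=g|_{x_j=1}-g|_{x_j=0}.
$$
This function does not depend on $x_j$. For a polynomial we have
$\partial_jf=\sum_{e\ni j}a_e\prod_{i\in e\setminus\{j\}}x_i$. Hence for
$j\in R(f)$ the polynomial $\partial_jf$ is non-zero, has lower degree
than $f$, and has size at most $|f|$.

Let $\cP$ be the set of non-zero polynomials of degree at most $d$ and
size at most $2m$. Let $\cP^W$ be the subset whose coefficients are
integers in $[-2W,2W]$. Both sets are closed under
$f\mapsto\partial_jf$ for $j\in R(f)$.

The answer $Q_G(S)$ is the value of
$f_G=\sum_{e\in E}w(e)\prod_{i\in e}x_i$ at the indicator vector of~$S$.
If $G_1\ne G_2$ are in $\cG_{d,m}$, then $f_{G_1}-f_{G_2}\in\cP$. So a
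list of points of $\{0,1\}^n$ gives a search set for $\cG_{d,m}$ as soon
as no member of $\cP$ vanishes on all of them. The same holds for
$\cG^W_{d,m}$ and $\cP^W$.

\subsection{Preliminary Results}
The first lemma, taken from \cite{DRST,HKM}, says that the sign of a
low-degree polynomial changes along few edges of the cube. Define
$$
I(f)=\frac12\sum_{j\in R(f)}\Ex\,|\partial_j(\sgn f)|.
$$

\begin{lemma}\label{sens}
Let $d\ge0$ and $r\ge1$. If $\deg f\le d$ and $|R(f)|\le r$, then
$I(f)\le2r^{1-2^{-d}}$.
\end{lemma}

\begin{proof}
We use induction on $d$. For $d=0$ we have $I(f)=0$. Let $d\ge1$ and
put $\chi_j=2x_j-1$. If $h$ does not depend on $x_j$, then averaging
over $x_j$ gives, for every function~$g$,
\begin{equation}\label{parts}
\Ex[\chi_j\,h\,g]=\tfrac12\Ex[h\,\partial_jg].
\end{equation}
Take $g=\sgn f$ and $g_j=\sgn(\partial_jf)$. Since $\sgn$ is
non-decreasing, $|\partial_jg|=g_j\,\partial_jg$. By (\ref{parts}),
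$I(f)=\Ex[g\sum_{j\in R(f)}\chi_jg_j]$, and by the Cauchy--Schwarz
inequality,
$$
I(f)^2\le\sum_{i,j\in R(f)}\Ex[\chi_ig_i\chi_jg_j].
$$
A term with $i=j$ is at most $1$. If $i\ne j$, then $\chi_jg_i$ does
not depend on $x_i$, so by (\ref{parts}) the term is at most
$\frac12\Ex|\partial_ig_j|$. Therefore
$$
I(f)^2\le r+\sum_{j\in R(f)}I(\partial_jf)\le r+2r^{2-2^{1-d}}
\le4r^{2-2^{1-d}},
$$
as required.
\end{proof}

For a non-constant polynomial $f$, let $\sigma_f(x)\in[0,1]$ be the
fraction of indices $j\in R(f)$ with $\partial_jf(x)\ne0$, and define
$$
Y_f(x)=\begin{cases}
\sigma_f(x)&\text{if }f(x)=0,\\
\sigma_f(x)-3&\text{if }f(x)\ne0.
\end{cases}
$$
Note that $Y_f\le1$, and that multiplying $f$ by a non-zero number does
not change~$Y_f$. The next lemma is the source of the factor $\log m$.

\begin{lemma}\label{tail}
For each $d\ge1$ there is $\gamma>0$ with the following property. Let
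$f$ be a non-constant polynomial of degree at most $d$ and size $s$.
Then for any number of independent uniform points
$z_1,\ldots,z_k\in\{0,1\}^n$ and any $t>0$,
$$
\Pr\left[\sum_{i=1}^kY_f(z_i)\ge t\right]\le(2s)^{-\gamma t}.
$$
\end{lemma}

\begin{proof}
Put $r=|R(f)|$, $p=\Pr[f\ne0]$ and $b=\Ex[\sigma_f\mathbf{1}_{f=0}]$. A
monomial of top degree survives every assignment to the variables
outside it. So each such assignment extends to a point where $f\ne0$,
which gives $p\ge2^{-d}$.

Let $x'$ be obtained from $x$ by flipping a uniformly chosen coordinate
$j\in R(f)$. Then $b=\Pr[f(x)=0,\ f(x')\ne0]$. As $x'$ is uniform,
$b\le p$. By symmetry, with probability $2b$ exactly one of $f(x)$ and
$f(x')$ is zero, and in that event $|\partial_j(\sgn f)(x)|=1$. Hence,
by Lemma~\ref{sens},
$$
b\le I(f)/r\le2r^{-2^{-d}}\le2^{d+1}r^{-2^{-d}}p.
$$
The two bounds on $b$ say that $(\lambda-1)b\le p/2$, where
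$$
\lambda=1+\max\left\{\tfrac12,\ 2^{-d-2}r^{2^{-d}}\right\}.
$$

Where $f\ne0$ we have $\lambda^{Y_f}\le\lambda^{-2}\le1/2$. Where $f=0$,
convexity gives $\lambda^{Y_f}\le1+(\lambda-1)\sigma_f$. Thus
$$
\Ex\left[\lambda^{Y_f}\right]\le\frac p2+(1-p)+(\lambda-1)b\le1.
$$
By independence and Markov's inequality, the probability in the lemma
is at most~$\lambda^{-t}$. Finally, $2\le\lambda^2$ gives
$r^{2^{-d}}\le2^{d+2}\lambda\le\lambda^{2d+5}$. So
$2s\le4r^d\le\lambda^{1/\gamma}$ with $1/\gamma=4+d(2d+5)2^d$.
\end{proof}

\section{Reconstructing Hypergraphs}
We can now prove the two theorems of \cite{BM}. The implied constants
depend only on~$d$.

\begin{theorem}\label{real}
The class $\cG_{d,m}$ has a search set of size
$O\left(\frac{m\log n}{\log m}\right)$.
\end{theorem}

\begin{theorem}\label{integer}
For every integer $W\ge1$, the class $\cG^W_{d,m}$ has a search set of
size $O\left(\frac{m\log(2Wn^d/m)}{\log m}\right)$.
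\end{theorem}

For $W=poly(n^d/m)$, and so for unweighted hypergraphs,
Theorem~\ref{integer} is the bound $O(m\log(n^d/m)/\log m)$ of
\cite{BM}.\footnote{The factor $2$ only keeps the logarithm away from
zero when $d=1$ and $m$ is close to $n$. For $d\ge2$ there are at most
$(n^d+n)/2\le\frac34n^d$ possible edges, and for $m$ in this range the
factor can be dropped.}

\begin{proof}
We prove the theorems together, working in $\cP$ for
Theorem~\ref{real} and in $\cP^W$ for Theorem~\ref{integer}. Let $t$ be a
positive integer, to be chosen later, and let $k=2\cdot4^dt$. Draw
$z_1,\ldots,z_k\in\{0,1\}^n$ uniformly and independently. Write $N(f)$
for the number of $i\in[k]$ with $f(z_i)\ne0$, and call a member $f$ of
our class \emph{bad} if
$$
N(f)<4^{-\deg f}k.
$$
By Section~\ref{alg}, it suffices to show that with positive probability
nothing is bad.

Suppose that a bad polynomial exists. Choose one, $f$, that minimizes
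$\deg f+|f|$, and put $\ell=\deg f$ and $s=|f|$. A non-zero constant is
not bad, so $\ell\ge1$. By minimality $\partial_jf$ is not bad for any
$j\in R(f)$, and so $N(\partial_jf)\ge4^{1-\ell}k$. Therefore
\begin{equation}\label{gap}
\sum_{i=1}^kY_f(z_i)=\frac1{|R(f)|}\sum_{j\in R(f)}N(\partial_jf)-3N(f)
>(4-3)\,4^{-\ell}k\ge2t.
\end{equation}
Lemma~\ref{tail} makes this unlikely for a fixed $f$, and it remains to
count the candidates for $f$. The number of possible supports of size
$s$ is at most $\binom{2n^d}{s}\le(6n^d/s)^s$.

\medskip
\noindent\textbf{Case 1}: Integer weights. Put $K=4W$. Each support of
size $s$ carries $K^s$ members of $\cP^W$. By Lemma~\ref{tail}, each
non-constant one satisfies $\sum_iY_f(z_i)\ge t$ with probability at most
$(2s)^{-\gamma t}$.

\medskip
\noindent\textbf{Case 2}: Real weights. Put $K=k$, and assume $t\ge2m$.
We describe $f$ by $s-1$ of its zeros. For a support $F$ and a set
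$B\subseteq[k]$, consider the vector space of polynomials
$$
U(F,B)=\{g\mid E(g)\subseteq F\text{ and }g(z_i)=0\text{ for all }i\in B\}.
$$
Let $Z=\{i\mid f(z_i)=0\}$. Every non-zero $g\in U(E(f),Z)$ is bad,
because $N(g)\le N(f)$ and $\deg g\le\deg f$. By minimality, it has size
exactly $s$. Hence $U(E(f),Z)$ is spanned by $f$: from two independent
members we could cancel a coefficient. The equations that define this
space have $s$ unknowns, so their rank is $s-1$. It follows that $f$
spans $U(E(f),B)$ for some $B\subseteq Z$ with $|B|=s-1$. Since $Y_f\le1$
and $|B|\le t$, inequality (\ref{gap}) gives
$\sum_{i\notin B}Y_f(z_i)\ge t$.

Thus the following event occurs for some pair $(F,B)$ with $|F|=s$ and
$|B|=s-1$:
\begin{quote}
$U(F,B)$ is spanned by one non-constant polynomial $g$ of size $s$, and
$\sum_{i\notin B}Y_g(z_i)\ge t$.
\end{quote}
Fix $(F,B)$ and condition on the points $z_i$ with $i\in B$. This fixes
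$U(F,B)$, and with it $Y_g$ if such a $g$ exists. The remaining points
are still independent and uniform. By Lemma~\ref{tail} the event has
probability at most $(2s)^{-\gamma t}$. For each $F$ there are at most
$K^s$ sets $B$.

\medskip
In both cases the union bound gives
\begin{equation}\label{union}
\Pr[\text{some polynomial is bad}]\le
\sum_{s=1}^{2m}\left(\frac{6Kn^d}{s}\right)^s(2s)^{-\gamma t}.
\end{equation}
Put $L=\log(9Kn^d/m)\ge1$. We claim that the $s$th term is at most
$3^{-s}$ provided that
\begin{equation}\label{enough}
\gamma t\ge\frac{6mL}{\log m}.
\end{equation}
Indeed, let $u=2m/s\ge1$. Then $\log(18Kn^d/s)=L+\log u\le L\log(2u)$
and $\log m\le\log(2s)+\log u\le\log(2s)\log(2u)$. Since
$\log^2(2u)\le3u$, we get
$$
\frac{s\log(18Kn^d/s)}{\log(2s)}\le
\frac{2mL}{\log m}\cdot\frac{\log^2(2u)}{u}\le\gamma t,
$$
which is the claim. So under (\ref{enough}) the probability in
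(\ref{union}) is less than $1/2$.

For Theorem~\ref{integer} we have $L=\log(36Wn^d/m)$, and we take the
least integer $t$ that satisfies (\ref{enough}). For Theorem~\ref{real}
we take $t=\lceil Cm\log n/\log m\rceil$ with $C\ge2d$. Then $t\ge2m$,
because $m\le n^d$. Also $K/m\le4^{d+1}Cn$, so
$L=O(d+\log C)\log n$, and (\ref{enough}) holds once $C$ is large enough
in terms of $d$. In each case $k=2\cdot4^dt$ has the stated order.
\end{proof}

The proof gives slightly more than the statements. Both implied
constants are $2^{O(d)}$. Moreover, two distinct hypergraphs of the class
disagree on at least $4^{-d}k$ of the $k$ queries, so the hidden
hypergraph is still determined when fewer than $4^{-d}k/2$ answers are
corrupted arbitrarily.

\end{document}
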